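\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\OO{\mathrm{O}}
\def\oo{\mathrm{o}}
\def\eps{\varepsilon}

\begin{document}
\title{Fundamental Limits of Resource Pooling in\\ Content Delivery Systems with Skewed Popularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central server and $m$ caches deliver a batch of $\rho m$ i.i.d.\ requests ($\rho<1$) from a catalog of $cm$ files. Each cache stores $k\geq 1$ files' worth of data and sends at most one file's worth to at most $a$ users. A user may contact any number of caches. We study the smallest expected server transmission rate when arbitrary coding is allowed in both placement and delivery.

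We prove a lower bound, in the form of a fractional knapsack problem, that holds for every policy and every popularity distribution. When the requests for unpopular files number $\oo(m)$ on average, a policy that codes across files meets this bound up to lower-order changes in its parameters. For Zipf popularity with parameter $1<\beta<2$ and fixed $a$, this determines the optimal rate up to a factor $1+\oo(1)$ and an additive $\oo(1)$. For $k>c$ the answer is governed by $\sigma=a(k-c)/\rho$. The rate tends to an explicit constant, which is zero exactly when $\sigma\geq1$. At $\beta=1$ the rate is $m^{1-\sigma+\oo(1)}$ for $0<\sigma<1$. When $k\geq c$ and $\beta>1$ is close enough to $1$, every uncoded policy is worse than the optimum by a power of $m$.
\end{abstract}

\section{Introduction}
A cluster of small caches shields a central server from part of its traffic. Two things limit what the cluster can absorb: the caches have finite memory, and each can serve only a few users at a time. Because of the second limit, a file in high demand has to be available at many caches, and this takes memory away from the rest of the catalog.

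Reddy, Moharir and Karamchandani \cite{RMK} introduced a model of this tension in which several caches may cooperate on one request. They call this \emph{resource pooling}, and measure it by the number $a$ of users that a cache may serve concurrently. They study the order of the server transmission rate for uncoded policies, and leave the value of coded placement as an open question.

The question is delicate because of pooling itself. A user who contacts many caches can decode a file about which none of them individually holds any information, and a single parity can act as a spare copy of many files. Arguments that count replicas therefore say nothing about coded policies.

We answer the question for skewed popularity profiles, and the answer has two halves. Coding cannot reduce the cost of \emph{predictable} demand: a file requested by about $\lambda\gg a$ users takes about $\lambda/a$ units of memory under any code. Coding can remove almost all the cost of \emph{random} demand: collisions among the requests for unpopular files are resolved with negligible extra memory, even for $a=1$. Together these facts give the optimal rate, with its leading constant, for Zipf parameters $1<\beta<2$ and fixed $a$. For $\beta<1$ our bounds meet only in certain regimes with $a\to\infty$.

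\section{Related Work}
Leconte, Lelarge and Massouli\'e analyze random placements for caches with limited service capacity, with replication \cite{LLM12} and with coding inside each file \cite{LLM13}. Moharir and Karamchandani \cite{MK} consider a broadcasting server and one cache per user. They introduce the knapsack bound for uncoded policies, and also give an order-wise information-theoretic bound for Zipf popularity with $\beta>1$ in that model. The work closest to ours is \cite{RMK}, which extends the knapsack bound to pooled caches, again for uncoded policies and up to constant factors. The knapsack problem used below is theirs, apart from rounding. What is new is that it governs all coded policies, with no loss in the constant.

In coded caching \cite{MN}, and in its version with adaptive matching \cite{HKMD}, each user reads one cache and the gain comes from coded multicast. Our lower bound allows such delivery. Its main step is the chain-rule argument behind Shearer's inequality \cite{CGFS}, in the form used for read-$k$ families in \cite{GLSS}.

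Batch codes \cite{IKOS,DGRS,AY,HPPVY} serve every batch of a given size from disjoint sets of stored symbols. With one symbol per server, they cannot have both constant rate and linear batch size (see \cite{KT,HPPVY}). We only need to serve a random batch, but need less redundancy than these worst-case constructions provide. We build on two of their devices: parities along lines of several slopes in an array \cite{AY}, and the halving step of the subcube code \cite{IKOS}.

Section \ref{sec:setting} gives the model and summarizes the contributions. Sections \ref{sec:notation} and \ref{sec:prelim} contain notation and preliminaries. The results are stated in Section \ref{sec:results}, open questions appear in Section \ref{sec:concl}, and all proofs are in Section \ref{sec:proofs}.

\section{Setting}\label{sec:setting}
We use the model of \cite{RMK} without the restriction to uncoded policies. There are $m$ caches and $n$ independent files $W_1,\dots,W_n$, each uniform on $b$ bits. Lengths and entropies are measured in units of $b$ bits. In asymptotic statements $m\to\infty$, while $c=n/m>0$, $k\geq1$ and $\rho\in(0,1)$ are fixed. The popularity distribution and the integer $a\in[1,m]$ may depend on $m$.

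\subsection{Storage Model}
Before the requests are known, Cache $j$ stores an arbitrary function $Y_j$ of the files, of length at most $k$ units. The number $k$ need not be an integer.

\subsection{Request Model}
Each of $r=\rho m$ users independently requests File $i$ with probability $p_i$, where $p_1\geq\dots\geq p_n$ are known at placement. The Zipf distribution with parameter $\beta$ has $p_i\propto i^{-\beta}$.

\subsection{Service Model}
Given the batch, the policy assigns a set of caches to each user. A cache sends each of its users a function of its content. It may have at most $a$ users and may send at most one unit in total. The server broadcasts to all users a function $X$ of the files, whose length may depend on the batch. Every user must recover its file exactly.

As in the service model of \cite{RMK}, the number of caches assigned to one user is not limited. Our coded policy relies on this, also when $a=1$.

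\subsection{Goal}
Let $R^*$ be the infimum of the expected length of $X$ over all $b$ and all policies. Randomization does not help, since the best outcome of the random choices can be fixed. As $b$ may be arbitrarily large, we ignore the rounding of lengths to whole field symbols. Let $R^*_{\rm unc}$ be the same infimum over \emph{uncoded} policies, in which only plain file bits are stored and sent.

\subsection{Contributions}
Theorem \ref{thm:lower} is a non-asymptotic lower bound on $R^*$ for any popularity distribution. Theorem \ref{thm:upper} gives two upper bounds of the same form. One has an additive error $m e^{-\Omega(a)}$ and needs no assumption on the popularity. The other has negligible error for every $a$, provided that unpopular files attract $\oo(m)$ requests. Theorem \ref{thm:zipf} evaluates these bounds for Zipf popularity. Proposition \ref{prop:uncoded} identifies a range of parameters in which coding is necessary.

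\section{Notations}\label{sec:notation}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline\hline
$N_i$ & number of requests for File $i$\\ \hline
$\lambda_i=rp_i$ & mean of $N_i$\\ \hline
$v_i=1-(1-p_i)^r$ & probability that File $i$ is requested\\ \hline
$T=\lceil\ln^2m\rceil$ & File $i$ is \emph{hot} if $\lambda_i>T$, and \emph{cold} otherwise\\ \hline
$\Lambda=\sum_{i:\lambda_i\leq T}\lambda_i$ & expected number of requests for cold files\\ \hline
\end{tabular}
\end{center}
We write $f\sim g$ if $f/g\to1$. A quantity is \emph{negligible} if it is at most $m^{-\omega(1)}$, that is, if it decays faster than every power of $m$. Implied constants may depend on $c,k,\rho,\beta$ and on a fixed accuracy parameter $\eps$.

\section{Preliminaries}\label{sec:prelim}
For real $M\geq0$ and $\alpha>0$, let $w_i=\max\{1,\lambda_i/\alpha\}$ and define
\begin{equation}\label{eq:primal}
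K(M,\alpha)=\min\Big\{\sum_{i}v_i(1-x_i)\ :\ \sum_i w_ix_i\leq M,\ \ 0\leq x_i\leq1\Big\}.
\end{equation}
Here $x_i$ is the fraction of File $i$ entrusted to the caches. The function $K$ is non-increasing in both arguments, and some optimal solution has at most one $x_i\notin\{0,1\}$. By linear programming duality, and since $v_i\leq w_i$,
\begin{equation}\label{eq:dual}
K(M,\alpha)=\max_{0\leq\theta\leq1}\Big\{\sum_i\min\{v_i,\theta w_i\}-\theta M\Big\}.
\end{equation}

We also use the following \emph{cyclic service}. Split a file into $q$ packets and encode them with a Reed--Solomon code, so that any $q$ coded packets determine the file. Suppose that $L\geq q$ available caches hold one coded packet each. Giving successive users $q$ successive caches, modulo $L$, serves $N$ users with at most $\lceil Nq/L\rceil$ users per cache.

\section{Main Results and Discussion}\label{sec:results}
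\subsection{Arbitrary popularity}

\begin{theorem}[Lower bound]\label{thm:lower}
For all values of $n,m,r,k,a$, every popularity distribution, every set $A$ of files and every $\theta\in[0,1]$,
\begin{equation}\label{eq:lower}
R^*\geq\sum_{i\in A}\EE\min\Big\{1,\frac{\theta N_i}{a}\Big\}+\sum_{i\notin A}\min\{v_i,\theta\}-\theta mk.
\end{equation}
Consequently, for every $\eps\in(0,1)$,
\begin{equation}\label{eq:lowerK}
R^*\geq(1-\eps)\,K\Big(mk+B_\eps,\frac{a}{1-\eps}\Big),
\qquad\text{where } B_\eps=\sum_{i:\,a<\lambda_i<\eps^{-2}}\lambda_i.
\end{equation}
\end{theorem}

Note that $B_\eps=0$ if $a\geq\eps^{-2}$, and that $B_\eps\leq\Lambda$ for large $m$. The proof does not use the one-unit limit on the output of a cache. The bound therefore holds even if users can read the whole content of their caches.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $c>0$, $k\geq1$ and $\rho,\eps\in(0,1)$.
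\begin{enumerate}
\item[(a)] There are constants $C,\gamma>0$ such that, for every popularity distribution and every $a$,
\[
R^*\leq K\big(mk,(1-\eps)a\big)+Cme^{-\gamma a}.
\]
\item[(b)] Suppose that $\Lambda=\oo(m)$. Then there is a $\Delta$ satisfying both $\Delta=\oo(m)$ and $\Delta=\OO\big((\Lambda+\sqrt m)\ln^4m\big)$ such that, for every $a$,
\[
R^*\leq K\big(mk-\Delta,(1-\eps)a\big)+m^{-\omega(1)}.
\]
\end{enumerate}
\end{theorem}

The policy for (a) splits popular files finely and unpopular files coarsely. Popular files can then use nearly all the connections of a cache while sharing its bandwidth with the others. The policy for (b) stores most cold files once and adds a small number of parities across files. Users whose requests collide are served through these parities. The hypothesis of (b) holds for every Zipf distribution with $\beta\geq1$.

\subsection{Zipf popularity}

\begin{theorem}\label{thm:zipf}
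Fix $c>0$, $k\geq1$ and $\rho\in(0,1)$, and let the popularity be Zipf with parameter $\beta$. Put $\sigma=a(k-c)/\rho$.
\begin{enumerate}
\item[(i)] Let $k<c$. If $1\leq\beta<2$, or if $0\leq\beta<1$ and $a\to\infty$, then $R^*\sim\sum_{i>mk}v_i$.
\item[(ii)] Let $k=c$. Suppose that $1<\beta<2$ and $a=\oo(m^{2-\beta})$, or that $0<\beta<1$, $a\to\infty$ and $a=\oo(m^\beta)$. Then
\[
R^*\sim\frac{\beta}{1-\beta}\big(v_n-v_n^{1/\beta}\big)\,n\Big(\frac{\lambda_n}{a}\Big)^{1/\beta}.
\]
\item[(iii)] Let $k>c$ and $1<\beta<2$, and let $a$ be fixed. Then $R^*$ converges to the unique $t\geq0$ with
\[
\int_t^\infty\lceil u\rceil^{-\beta}\,du=\zeta(\beta)\min\{\sigma,1\},
\qquad\text{where }\zeta(\beta)=\sum_{i\geq1}i^{-\beta}.
\]
In particular, $R^*\to0$ if and only if $\sigma\geq1$.
\item[(iv)] Let $k>c$ and $\beta=1$, and let $a$ be fixed. Then $R^*=m^{1-\sigma+\oo(1)}$ if $\sigma<1$, and $R^*$ is negligible if $\sigma>1$.
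\end{enumerate}
\end{theorem}

For $1<\beta<2$, parts (i) and (ii) read
\[
R^*\sim
\begin{cases}
\dfrac{\rho\,(k^{1-\beta}-c^{1-\beta})}{(\beta-1)\zeta(\beta)}\,m^{2-\beta} & \text{if }k<c,\\[3mm]
\dfrac{\beta}{(\beta-1)c}\Big(\dfrac{\rho}{\zeta(\beta)}\Big)^{2/\beta}\Big(\dfrac{m^{2-\beta}}{a}\Big)^{1/\beta} & \text{if }k=c\text{ and }a=\oo(m^{2-\beta}).
\end{cases}
\]
In this range the value of pooling is decided by whether the catalog fits in the cluster. If it does not fit, increasing $a$ leaves even the leading constant unchanged. If it fits exactly, pooling divides the rate by $a^{1/\beta}$. If there is spare memory, pooling multiplies that spare memory by $a$.

The effect is strongest at $\beta=1$, a case not treated in \cite{RMK}. For example, take $c=1$, $k=1.2$ and $\rho=0.8$. The optimal rate has exponent $3/4$, $1/2$ and $1/4$ for $a=1,2,3$, and it vanishes for $a\geq5$.

\subsection{The need for coding}

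\begin{proposition}\label{prop:uncoded}
Let the popularity be Zipf with $1\leq\beta<2$. Let $k\geq c$ and $a$ be fixed, and put $d=\lfloor k/c\rfloor$. Then $R^*_{\rm unc}=\Omega(m\lambda_n^{ad+1})$. If $k=c$ and $\beta>1$, then also
\[
R^*_{\rm unc}=\Omega\big(m^{(2-\beta)/\beta+\nu}\big),
\qquad\text{where }\nu=\frac{\beta-1}{\beta}\Big(\frac1{a+1}-(\beta-1)\Big).
\]
\end{proposition}

For $\beta>1$ we have $\lambda_n=\Theta(m^{1-\beta})$. Comparing with Theorem \ref{thm:zipf}, uncoded policies lose a power of $m$ whenever $k\geq c$ and $1<\beta<1+1/(ad+1)$. For $\beta=1$ and $k>c$ they need a rate $m^{1-\oo(1)}$, even when the coded rate vanishes.

\begin{remark}
These lower bounds show that two upper bounds stated in \cite{RMK} need additional hypotheses.

First, exponential decay in $a$ is stated there for $\beta<1$ and all $k\geq c$. By Theorem \ref{thm:zipf}(ii), the decay is only polynomial when $k=c$ and $\beta>0$. Proportional placement gives the least popular files less than one copy in that case.

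Second, an uncoded rate $\OO(n^{(2-\beta)/\beta})$ is stated for $k=c$ and $a=1$. Proposition \ref{prop:uncoded} excludes this for $\beta<3/2$. For $\beta$ near $1$, it also shows that a bounded uncoded rate requires $k/c$ to be large enough. The policy of \cite{RMK} keeps several copies of each unpopular file, and these need not fit. Theorem \ref{thm:zipf} shows that for $1<\beta<2$ and fixed $a$ the stated orders are the correct ones once coding is allowed.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}
A fractional knapsack problem bounds the server rate of every coded policy for pooled caches. The bound is essentially attained when cold requests are sparse, and it is attained up to an additive $me^{-\Omega(a)}$ in general. We have not determined the optimal rate for $\beta<1$ with fixed $a$, where collisions affect a constant fraction of the requests, or for $\beta=1$ with $k=c$. It would also be useful to know how much of the coding gain survives if each user may contact only a bounded number of caches.

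\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:lower}}
Fix a deterministic policy and write $Y=(Y_1,\dots,Y_m)$. For this proof, renumber the files so that those in $A$ come first. For $i\notin A$ let
\[
y_i=H(W_i\mid Y,W_1,\dots,W_{i-1})\in[0,1].
\]
These numbers depend only on the placement. Since $Y$ is a function of the independent files, the chain rule gives
\begin{equation}\label{eq:HY}
H(Y\mid W_A)=\sum_{i\notin A}(1-y_i).
\end{equation}
Now fix a batch. Let $Q$ be the set of requested files and $R$ the length of the broadcast $X$. Put $u_i=I(W_i;X)\in[0,1]$ for $i\in A$, and $z=I(X;Y\mid W_A)\geq0$.

\emph{Step 1: the broadcast.} We have
\[
R\geq H(X)=I(X;W_A)+z+H(X\mid Y,W_A).
\]
The first term is at least $\sum_{i\in A}u_i$, because the files are independent. The pair $(X,Y)$ determines every requested file, so the last term is at least $H(W_{Q\setminus A}\mid Y,W_A)$. This is at least $\sum_{i\in Q\setminus A}y_i$, by the chain rule and because conditioning reduces entropy. Hence
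\begin{equation}\label{eq:step1}
R\geq\sum_{i\in A}u_i+\sum_{i\in Q\setminus A}y_i+z.
\end{equation}

\emph{Step 2: the memory.} Let $U=(X,W_A)$, and let
\[
\delta_j=k-H(Y_j\mid U,Y_1,\dots,Y_{j-1})\geq0 .
\]
By \eqref{eq:HY},
\[
\sum_j\delta_j=mk-H(Y\mid U)=mk-\sum_{i\notin A}(1-y_i)+z.
\]
Consider a user who requests a file $i\in A$ and is assigned the set $S$ of caches. Since $(X,Y_S)$ determines $W_i$,
\[
1-u_i=I(W_i;Y_S\mid X)\leq I(W_A;Y_S\mid X)\leq k|S|-H(Y_S\mid U)\leq\sum_{j\in S}\delta_j.
\]
The last step expands $H(Y_S\mid U)$ by the chain rule and conditions each term on all earlier caches. Now sum over these users. Each cache occurs at most $a$ times, so
\begin{equation}\label{eq:step2}
z\geq\sum_{i\in A}\frac{N_i}{a}(1-u_i)+\sum_{i\notin A}(1-y_i)-mk.
\end{equation}

\emph{Step 3: combining the two.} In \eqref{eq:step1}, use $z\geq\theta z$ and then \eqref{eq:step2}:
\[
R\geq\sum_{i\in A}\Big[u_i+\frac{\theta N_i}{a}(1-u_i)\Big]+\sum_{i\notin A}\big[\mathbf 1\{i\in Q\}\,y_i+\theta(1-y_i)\big]-\theta mk.
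\]
A term of the first sum is at least $\min\{1,\theta N_i/a\}$. Since $y_i$ does not depend on the batch, a term of the second sum has expectation $v_iy_i+\theta(1-y_i)\geq\min\{v_i,\theta\}$. This proves \eqref{eq:lower}.

\emph{Step 4: the knapsack form.} Let $\alpha=a/(1-\eps)$ and $w_i=\max\{1,\lambda_i/\alpha\}$. Given $\theta'\in[0,1]$, apply \eqref{eq:lower} with $\theta=(1-\eps)\theta'$ and $A=\{i:\lambda_i>\alpha,\ \lambda_i\geq\eps^{-2}\}$. For $i\in A$ we have $\EE|N_i-\lambda_i|\leq\sqrt{\lambda_i}\leq\eps\lambda_i$, and so
\[
\EE\min\Big\{1,\frac{\theta N_i}a\Big\}\geq\min\Big\{1,\frac{\theta\lambda_i}a\Big\}\,\EE\min\Big\{1,\frac{N_i}{\lambda_i}\Big\}\geq(1-\eps)\min\{v_i,\theta'w_i\}.
\]
For $i\notin A$,
\[
\min\{v_i,\theta\}\geq(1-\eps)\big[\min\{v_i,\theta'w_i\}-\theta'(w_i-1)\big],
\]
and $\sum_{i\notin A}(w_i-1)\leq B_\eps$. Summing, maximizing over $\theta'$ and using \eqref{eq:dual} gives \eqref{eq:lowerK}. \qed

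\subsection{Proof of Theorem \ref{thm:upper}(a)}
By the monotonicity of $K$, we may assume that $\eps\leq\min\{1/16,(1-\rho)/(k+5)\}$. We may also assume that $a$ exceeds a large constant, since otherwise $R^*\leq r$ suffices.

Let $\alpha=(1-\eps)a$, and let $(x_i)$ be optimal for $K(mk,\alpha)$ with at most one fractional entry. The caches are responsible for a fraction $x_i$ of File $i$, which we call its stored part. The server sends the rest of each requested file, at expected cost $K(mk,\alpha)$. Call a file with $x_i>0$ \emph{heavy} if $\lambda_i>\eps^3a$, and \emph{light} otherwise. Let $\rho_Hm$ and $\rho_Lm$ be the sums of $\lambda_i$ over these two classes, so that $\rho_H+\rho_L\leq\rho$.

\emph{Heavy files.} Give each heavy File $i$ its own set of $L_i=\lfloor\lambda_i/(\rho_H+\eps)\rfloor$ caches. This is possible because $\sum L_i\leq m$. Split its stored part into $q_i=\lceil L_i/w_i\rceil\leq L_i$ packets, and put one coded packet in each of these caches. This takes at most $w_ix_i$ units of memory. Note that $q_i\geq\eps^3a-1$ is large.

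Suppose that $N_i\leq(1+\eps/4)\lambda_i$. Under cyclic service, the number of users of File $i$ at one cache is at most
\[
\frac{N_iq_i}{L_i}+1\leq\Big(1+\frac\eps4\Big)\Big(\frac{\lambda_i}{w_i}+\frac{\lambda_i}{L_i}\Big)+1\leq\Big(1+\frac\eps4\Big)(\alpha+2)+1\leq\Big(1-\frac\eps2\Big)a.
\]
The data that the cache sends them is at most $N_i/L_i+1/q_i\leq\rho_H+2\eps$. If $N_i$ is larger, the server sends the file. By the Chernoff bound this has probability $e^{-\Omega(a)}$.

\emph{Light files.} Cache $j$ has free memory $f_j\in[(1-\eps)k,k]$. Divide it into $\ell=\lceil\eps^2a\rceil$ equal slices. Arrange all slices in a line, in $\ell$ rounds, each consisting of one slice from Caches $1,\dots,m$ in that order. Write the stored parts of the light files along this line in order of decreasing popularity. They fit by the constraint in \eqref{eq:primal}. A user of a light file contacts every cache that holds some of it.

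Let $\mu_t$ be the largest $\lambda_i$ among the files that meet round $t$, or $0$ if there are none. Then $\mu_1\leq\eps^3a$. If $t\geq2$ and $\mu_t>0$, then round $t-1$ is filled by files with $\lambda_i\geq\mu_t$. A round has length at least $(1-\eps)mk/\ell$, so
\[
\sum_t\mu_t\leq\eps^3a+\frac{\rho_L\ell}{(1-\eps)k}.
\]
A slice has length at most $k/\ell\leq1$, and thus meets at most three files. The expected number of light users of a cache is therefore at most $3\sum_t\mu_t\leq\eps a/4$. The expected data they need from it is at most $(k/\ell)\sum_t\mu_t\leq\rho_L+(k+2)\eps$.

Both quantities are sums of independent contributions from the $r$ users. A user contributes at most $1$ to the first. It contributes at most $2k/\ell$ to the second, because $a\leq m$ makes a round longer than a file. By Bernstein's inequality, with probability $1-e^{-\Omega(a)}$ the cache has at most $\eps a/2$ light users, and they need at most $\rho_L+(k+3)\eps$ units. Otherwise the server broadcasts the light content of this cache, which is at most $k$ units.

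Every cache now serves at most $a$ users and sends at most $\rho+(k+5)\eps\leq1$ units. There are $m$ caches and at most $m$ heavy files, so the additional expected rate is $\OO(me^{-\Omega(a)})$. \qed

\subsection{Proof of Theorem \ref{thm:upper}(b)}
Let $\kappa=\lceil k\rceil$, and let $\mathcal C$ be a set of cold files. A \emph{tape code with overhead $\Delta_0$} for $\mathcal C$ is a sequence of at most $|\mathcal C|+\Delta_0$ blocks, each a function of the files of length one unit, with the following property. Except with negligible probability, every request for a file in $\mathcal C$ can be given a set of blocks to read, which determine its file, so that
\begin{itemize}
\item at most $\Delta_0$ blocks are read in total, and
\item no block is read twice, and the positions of any two blocks that are read differ by more than $\kappa$.
\end{itemize}
The spacing will ensure that no cache takes part in two reads.

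In both constructions below, a file may be replaced by several identical \emph{copies}, with each of its requests directed to a uniformly random copy. The \emph{rate} of a copy is the expected number of requests directed to it. Bringing all rates down to at most $\xi$ takes at most $\Lambda/\xi$ additional copies.

\begin{lemma}\label{lem:grid}
There is a tape code with overhead $\OO\big((\Lambda+\sqrt m)T^2\big)$.
\end{lemma}
\begin{proof}
By Bertrand's postulate, choose primes $q_1<\dots<q_J$ with
\[
T\leq q_1\leq2T,\qquad 2q_j\leq q_{j+1}\leq4q_j,\qquad \sqrt m\leq q_J\leq4\sqrt m .
\]
Using at most $2T\Lambda$ additional copies, make all rates at most $1/q_1$. Put each copy in the class $j$ with the largest $q_j$ such that its rate is at most $1/q_j$, and let $n_j$ be the size of class $j$.

Write class $j$, column by column, into $q_j\times q_j$ arrays. Complete the last array with zero blocks, which are neither stored nor read. Rates in class $j<J$ exceed $1/(4q_j)$, so the total number of columns is at most
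\[
\sum_j\Big(\frac{n_j}{q_j}+q_j\Big)\leq4\Lambda+\frac{n+2T\Lambda}{\sqrt m}+8\sqrt m=\OO(\Lambda+\sqrt m).
\]

In an array of side $q$, a \emph{line} is a set of cells $\{(x,sx+y):x\in\mathbb Z_q\}$ with slope $s\in\{0,\dots,T-1\}$ and $y\in\mathbb Z_q$. Here $x$ indexes the column. For each line, add $D=(2\kappa+2)T$ Reed--Solomon parity blocks. These recover any $D$ missing cells of the line from the remaining ones. The tape lists all columns and all parity blocks, each followed by $\kappa$ blank blocks. This adds $\OO(T^2)$ blocks per column.

Call two cells \emph{close} if they lie in the same column at distance at most $\kappa$, including distance zero. Call a request \emph{late} if its cell is close to the cell of an earlier request. We use the bound $\PP(Z\geq t)\leq2^{-t}$, valid for binomial $Z$ and $t\geq6\,\EE Z$. Except with negligible probability, every array has the following three properties.
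\begin{enumerate}
\item It receives at most $6q$ requests. Indeed, the mean is at most $q$, and $q\geq T$.
\item For each line, at most $T$ requests are close to a cell of the line. Indeed, the mean is at most $2\kappa+1$.
\item At most $T$ of its requests are late. Indeed, while the array has received at most $6q$ requests, each new user makes a late request in it with conditional probability at most $6(2\kappa+1)/r$.
\end{enumerate}

Requests that are not late read their own cells, and no two of these cells are close. Give the late requests of an array distinct slopes. Each late request takes the line of its slope through its cell and reads the $D$ parities of that line. It also reads the cells of the line, except those that are close to a requested cell or to another chosen line.

The first exception removes at most $T$ cells, since a line has one cell per column. As $q$ is prime, two lines of different slopes are close in at most $2\kappa+1$ columns. So at most $D$ cells are missing, and the request is decoded. The spacing condition holds by construction. The array has at most $6q+T(q+D)=\OO(Tq)$ reads, which is $\OO(T)$ per column.
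\end{proof}

Lemma \ref{lem:grid} gives nothing if $\Lambda$ is only slightly smaller than $m$, as happens at $\beta=1$. The next lemma covers that case.

\begin{lemma}\label{lem:nested}
If $\Lambda=\oo(m)$, there is a tape code with overhead $\oo(m)$.
\end{lemma}
\begin{proof}
It is enough to obtain overhead $\OO(m/g)$, for every fixed integer $g\geq2$ and all large $m$, with an implied constant that does not depend on $g$. Let $\eta>0$ be a constant depending on $g$, chosen below. Using $\oo(m)$ additional copies, make all rates at most $\eta/g$. Group the copies into \emph{nodes} of $g$ blocks.

Except with probability $e^{-\Omega(m)}$, the batch is contained in a batch of $\mathrm{Poisson}(2r)$ i.i.d.\ requests, and we serve this larger batch. The nodes then receive independent Poisson numbers of requests, with means at most $2\eta$.

\emph{Encoding.} Let $s_\ell=2^\ell g$ and $L=\lceil\log_2T\rceil$. A data box of level $0$ is a node. A data box of level $\ell+1$ is an $s_\ell\times s_\ell$ square of data boxes of level $\ell$. To encode it, encode these smaller boxes and append a row and a column of parity boxes, so that each row and each column of the enlarged square has bitwise sum zero. By linearity, each parity box is itself a valid encoded box of level $\ell$.

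Partition the nodes into boxes of level $L$. Such a box has $e^{\OO_g(L^2)}=m^{\oo(1)}$ nodes, so completing the last one with zeros costs $\oo(m)$ blocks. The tape lists all encoded nodes, each followed by $\kappa$ blank blocks. Its length is at most
\[
(|\mathcal C|+\oo(m))\Big(1+\frac\kappa g\Big)\prod_{\ell\geq0}\Big(1+\frac1{s_\ell}\Big)^2=|\mathcal C|+\OO(m/g).
\]
We will read at most one block from each node. This gives both the spacing condition and a total of $\OO(m/g)$ reads.

\emph{Upward pass.} Each node passes all its requests to its parent box. A data box of level $\ell\geq1$ keeps as many as possible, up to $2^\ell$, of the requests passed to it, and passes on the rest. Let $\phi_\ell$ be the maximum of $\EE[e^Z]-1$ over the data boxes of level $\ell$, where $Z$ is the number of requests passed on. Then $\phi_0\leq e^{2\eta(e-1)}-1$.

For $x,t\geq0$ we have $e^{\max\{x-t,0\}}-1\leq e^{-t}(e^x-1)$. By independence, if $s_\ell^2\phi_\ell\leq1$, then
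\[
\phi_{\ell+1}\leq e^{-2^{\ell+1}}\big((1+\phi_\ell)^{s_\ell^2}-1\big)\leq2s_\ell^2e^{-2^{\ell+1}}\phi_\ell .
\]
The number
\[
C_g=\sup_{\ell\geq0}\ e^{2^\ell}s_\ell^2\prod_{j<\ell}2s_j^2e^{-2^{j+1}}
\]
is finite, because the logarithm of the expression is $-2^\ell+\OO_g(\ell^2+1)$. Choose $\eta$ so that $C_g\phi_0\leq1$. Induction then gives $s_\ell^2\phi_\ell\leq e^{-2^\ell}$ for every $\ell$. A box of level $L$ thus passes on a request with probability at most $\phi_L\leq e^{-T}$. Except with negligible probability, every request is kept by some box.

\emph{Downward pass.} We use the halving step of \cite{IKOS}. Suppose that some strings sum to zero, and that at most $2t$ reads are addressed to them. Pair up the reads. If the two reads of a pair address different strings, leave them unchanged. Otherwise replace one of them by reads of the same position in all the other strings. An unpaired read is left unchanged. Afterwards each string has at most $t$ reads.

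We claim that every encoded box of level $\ell$ receives at most $2^\ell$ reads from its parent. This is trivial for $\ell=L$. If it holds at level $\ell\geq1$, then a box of this level has at most $2^{\ell+1}$ reads, counting the requests that it kept. Apply the halving step to its rows, and then within each row. Each box of level $\ell-1$ receives at most $2^{\ell-1}$ reads, which proves the claim. At level $0$, each node is read at most once, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
If $a>T$, part (a) suffices. So let $a\leq T$. By monotonicity, assume that $\rho<(1-\eps)^2$. Let $\Delta_0\geq1$ be the smaller of the overhead bounds in the two lemmas. These bounds do not depend on $\mathcal C$. Put
\[
C_1=2+3\lceil1/\eps\rceil,\qquad Z_0=\lceil4C_1\Delta_0/\eps\rceil,\qquad\Delta=\Delta_0+2Z_0+1 .
\]
Let $\alpha=(1-\eps)a$, and let $(x_i)$ be optimal for $K(mk-\Delta,\alpha)$ with at most one fractional entry. As before, the server sends the unstored parts of the requested files, at expected cost at most $K(mk-\Delta,\alpha)$.

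\emph{Placing the hot files.} For a hot file with $x_i>0$, split the stored part into $a$ packets and encode them into $L_i=\lfloor\lambda_i/(1-\eps)\rfloor$ packets. Their total size is at most $w_ix_i$. Packets have at most two different sizes. For each size, reserve a pool of slots, consisting of one slot per packet and $Z_0$ spare slots. Assign the packets to distinct slots of their pool uniformly at random.

For large $m$ there are at most $\rho m/(1-\eps)+2Z_0\leq(1-\eps)m$ slots. Put them in distinct caches, and order the caches so that at most $\lceil1/\eps\rceil$ consecutive ones contain slots.

\emph{Placing the cold files.} Let $\mathcal C$ be the set of cold files with $x_i>0$. Concatenate, in the above order, the memory outside the slots. Its length is at least
\[
mk-\sum_{i\text{ hot}}w_ix_i-2Z_0\ \geq\ \sum_{i\text{ cold}}w_ix_i+\Delta-2Z_0\ \geq\ |\mathcal C|+\Delta_0 .
\]
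Write the tape code for $\mathcal C$ along it. A cache without a slot contributes length $k\geq1$, so a block meets at most two such caches, and at most $C_1$ caches in all. A cache cannot meet two blocks whose positions differ by more than $\kappa$.

\emph{Delivery.} First serve the requests for $\mathcal C$ with the tape code. Call a cache \emph{busy} if it meets a block that is read. A busy cache serves one user and sends at most one unit. At most $C_1\Delta_0\leq\eps Z_0/4$ caches are busy, so they contain at most a fraction $\eps/4$ of each pool.

The set of busy caches is independent of the assignment of packets to slots. Since $\lambda_i>T$, the hypergeometric and binomial tail bounds show that the following hold for all stored hot files, except with negligible probability:
\begin{itemize}
\item at least $(1-\eps/2)L_i\geq(1+\eps/4)\lambda_i$ packets of File $i$ lie in caches that are not busy;
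\item $N_i\leq(1+\eps/4)\lambda_i$.
\end{itemize}
File $i$ then has at least $\max\{N_i,a\}$ available caches. Under cyclic service each of them has at most $a$ users, and sends each user at most $1/a$ units.

If any of these events fails, the server sends all requested files. This adds at most $r\cdot m^{-\omega(1)}$ to the expected rate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zipf}}
We have $\lambda_i=\lambda_n(n/i)^\beta$. Direct summation gives the following estimates.
\begin{itemize}
\item If $\beta<1$, then $\lambda_n\to\rho(1-\beta)/c$.
\item If $\beta=1$, then $\lambda_n=\Theta(1/\ln m)$ and $\Lambda=\OO(m\ln\ln m/\ln m)$.
\item If $1<\beta<2$, then $\lambda_n\sim\rho m\,n^{-\beta}/\zeta(\beta)$ and $\Lambda=\OO(m^{1/\beta}\ln^2m)$.
\end{itemize}
Fix $\eps$. We bound $R^*$ from below by \eqref{eq:lowerK}. We bound it from above by Theorem \ref{thm:upper}(b) if $\beta\geq1$ and $a\leq T$, and by Theorem \ref{thm:upper}(a) otherwise. The additive error is negligible for $\beta\geq1$. For $\beta<1$ we have $a\to\infty$, and the error $\OO(me^{-\gamma a})$ is of smaller order than the claimed rate.

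It remains to evaluate $K(M,\alpha)$ for $\alpha=(1-\eps)^{\pm1}a$ and $M=mk+\oo(m)$, and then let $\eps\to0$. More precisely, for large $m$ we have $M=mk$ if $\beta<1$ or $a>T$, and $|M-mk|=\OO(m^{1/\beta}\ln^6m)$ if $1<\beta<2$.

\textbf{Case (i).} Let $V=\sum_{i>mk}v_i$. Since $v_i=\Theta(V/m)$ for $i=\Theta(m)$, moving the lower limit of this sum by $\oo(m)$ changes it by $\oo(V)$. As $w_i\geq1$, we get $K\geq\sum_{i>M+1}v_i\sim V$.

For the upper bound, choose $h=\oo(V)$ with $\sum_{i>h}\lambda_i/\alpha=\oo(m)$. We can take $h=0$ if $\beta<1$, the number of hot files if $\beta=1$, and a slowly growing $h$ if $\beta>1$. Omit the first $h$ files and store the following ones until the memory is full. This stores $mk-\oo(m)$ files, so $K\leq(1+\oo(1))V$.

\textbf{Case (ii).} Here $mk=n$. Let
\[
\theta=v_n,\qquad S=n(\lambda_n/\alpha)^{1/\beta},\qquad h=\lfloor S\theta^{1/\beta}\rfloor .
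\]
Then $w_i=\max\{1,(S/i)^\beta\}$, and $\theta w_i\geq1$ exactly when $i\leq h$. The hypotheses give $h\to\infty$, $S=\oo(m)$ and $\theta/\alpha\to0$. Comparison with an integral gives
\begin{equation}\label{eq:excess}
E:=\sum_{i>h}w_i-n=\sum_{h<i\leq S}(S/i)^\beta-\lfloor S\rfloor\sim S\,\frac{\beta-\theta^{(1-\beta)/\beta}}{1-\beta},
\end{equation}
provided that the last fraction is positive and bounded away from zero. For $\beta>1$ this holds because $\theta\to0$. For $\beta<1$, use $c=k\geq1$ to get
\[
\lim\theta<1-e^{\beta-1}<e^{-\sqrt\beta}\leq\beta^{\beta/(1-\beta)}.
\]
The second inequality follows from $e^{\beta-1}+e^{-\sqrt\beta}\geq2e^{-5/8}>1$, by the inequality of arithmetic and geometric means. The third follows from $\ln(1/\beta)\leq(1-\beta)/\sqrt\beta$.

In both cases $E=\Theta(h/\theta)=\oo(m)$. For $\beta>1$ we have $E=\Theta(m^{\beta-2+2/\beta}a^{-1/\beta})$, and $\beta-2+2/\beta>1/\beta$. Hence $|M-n|=\oo(E)$ in all cases.

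Omitting the first $h$ files and the last $(1+\oo(1))E$ files is feasible in \eqref{eq:primal}. So $K\leq h+(1+\oo(1))\theta E$.

For the lower bound use \eqref{eq:dual} with this $\theta$. For $i\leq h$ we have $\lambda_i\geq\alpha/\theta\to\infty$, so $\min\{v_i,\theta w_i\}=1-\oo(1)$. For $i>h$, the minimum equals $\theta w_i$ unless $v_i<\theta w_i<1$. In that event $w_i>1$, since $v_i\geq\theta$, and so $1-e^{-\lambda_i}\leq v_i<(\theta/\alpha)\lambda_i$. This forces $\lambda_i\to\infty$ and $\theta w_i=1-\oo(1)$, which is possible for only $\oo(h)$ indices $i>h$. Therefore
\[
K\geq h-\oo(h)+\theta(E+n-M).
\]
We conclude that $K\sim h+\theta E$. By \eqref{eq:excess}, this is asymptotic to $S\beta(\theta-\theta^{1/\beta})/(1-\beta)$, as claimed.

\textbf{Cases (iii) and (iv).} Let $\sigma'=\alpha(k-c)/\rho$. Define
\[
P(t)=\int_t^np_{\lceil u\rceil}\,du,\qquad t_m(s)=\min\{t\geq0:P(t)\leq s\}.
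\]
For $\beta>1$, $P(t)$ converges to $\zeta(\beta)^{-1}\int_t^\infty\lceil u\rceil^{-\beta}du$, which is continuous and strictly decreasing. For $\beta=1$, $P(t)=1-\ln(1+t)/\ln m+\oo(1)$ uniformly in $t\in[0,n]$. Also $t_m(s)=0$ for $s\geq1$. Both cases therefore follow from
\begin{equation}\label{eq:sandwich}
(1-\oo(1))\,t_m(\sigma'+\oo(1))\leq K(M,\alpha)\leq t_m(\sigma'-\oo(1)).
\end{equation}

For the upper bound, omit the first $t$ files, the last of them possibly only in part. This costs at most $t$ and uses at most $n+rP(t)/\alpha$ units of memory.

For the lower bound, let $(x_i)$ be optimal. The upper bound shows that $K=\oo(mv_n)$, so $\sum_i(1-x_i)\leq K/v_n=\oo(m)$. Moreover,
\[
w_i=1+\frac{\lambda_i}{\alpha}-\min\Big\{1,\frac{\lambda_i}{\alpha}\Big\},\qquad
\sum_i\min\Big\{1,\frac{\lambda_i}{\alpha}\Big\}\leq\frac\Lambda\alpha+\frac rT=\oo(m).
\]
The memory constraint thus gives $\sum_ip_ix_i\leq\sigma'+\oo(1)$.

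Let $t=\sum_{i\text{ hot}}(1-x_i)$. Since the $p_i$ are non-increasing, $\sum_ip_ix_i\geq P(t)-\Lambda/r$. Hence $t\geq t_m(\sigma'+\oo(1))$. Finally, $K\geq(1-e^{-T})t$, which proves \eqref{eq:sandwich}. \qed

\subsection{Proof of Proposition \ref{prop:uncoded}}
Under an uncoded policy, a bit of File $i$ stored in $j$ caches can reach at most $aj$ users from the caches. The server must send it whenever $N_i>aj$.

At most a fraction $k/(c(d+1))<1$ of all bits are stored in more than $d$ caches. Each of the others is sent with probability at least $\PP(N_n>ad)=\Theta(\lambda_n^{ad+1})$. This proves the first bound.

Now let $k=c$ and $\beta>1$, and put $\theta=v_n=\Theta(m^{1-\beta})$. Charge a bit of File $i$ with $j$ copies the amount $\PP(N_i>aj)+\theta(j-1)$. The average number of copies is at most one, so the total charge, divided by $b$, is at most the expected rate.

Every charge is non-negative, because $v_i\geq\theta$. If $\PP(N_i>a)\geq2\theta$, the charge is at least $\theta$ for every $j$. This condition holds whenever $\lambda_i\geq C\theta^{1/(a+1)}$, for a suitable constant $C$, and hence for $\Omega\big((m\theta^{-1/(a+1)})^{1/\beta}\big)$ files. Multiplying this count by $\theta$ gives $\Omega(m^{(2-\beta)/\beta+\nu})$. \qed

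\end{document}
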